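\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\La}{\mathsf{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Continuous approximations of optimal designs for regression models with ARMA errors, uniformly in the error parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear regression with $N$ equidistant observations and stationary ARMA$(p,q)$ errors we construct a continuous time model whose best linear unbiased estimator has the same covariance matrix as the discrete one, up to a factor $1+O(1/N)$. The bound is uniform over all error parameters. The roots may be negative, complex or multiple, and may approach each other or any point of the unit circle at any rate. In polynomial, trigonometric and exponential regression the autoregressive order may grow as well. The relative error is then $O((p+1)/N)$, and this order is attained. For AR$(p)$ errors we also obtain the continuous optimal design in closed form, and the information matrix with a remainder of second order. These results extend a theorem of Dette, Pepelyshev and Zhigljavsky on AR$(2)$ errors whose roots tend to $1$ at rate $1/N$.
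\end{abstract}

Keywords and Phrases: linear regression; correlated observations; signed measures; optimal design; BLUE; ARMA processes; exponential splines

AMS Subject classification: Primary 62K05; Secondary 62M10

\section{Introduction}

We study the linear regression model
\begin{equation}\label{model}
y_j=\theta^Tf(t_j)+\epsilon_j,\qquad t_j=A+(j-1)\Delta,\qquad \Delta=\frac{B-A}{N-1}\qquad(j=1,\dots,N),
\end{equation}
where $\theta\in\R^m$ is unknown and the components of $f$ are linearly independent on $[A,B]$. The errors form the stationary solution of
\begin{equation}\label{arma}
\phi(\La)\epsilon_j=\psi(\La)z_j,\qquad
\phi(x)=\sigma^{-1}\prod_{k=1}^p(1-\rho_kx),\qquad \psi(x)=\prod_{k=1}^q(1-r_kx).
\end{equation}
Here $\La$ is the lag operator, the polynomials are real, $\sigma>0$, $|\rho_k|<1$ and $|r_k|\le1$. The $z_j$ are centred and uncorrelated, and their variance is normalized to $1/\Delta$. We refer to $\rho_k$ and $r_k$ as the roots.

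With correlated errors, designs are usually constructed from a continuous time version of the problem [see Sacks and Ylvisaker (1966), H\'ajek and Kimeldorf (1974), N\"ather (1985)]. It is therefore important to know when the continuous problem approximates the discrete one. For a fixed error spectrum the answer goes back to Grenander (1954) [see Lee and Lund (2012) for a refinement with a linear trend, and Ginovyan (2026) for a survey of the location model]. Dette, Pepelyshev and Zhigljavsky (2016) treated $m=1$, $q=0$, $p\le2$ and $\rho_k=e^{-\lambda_k\Delta}$ with fixed $\lambda_k$. Their main result (Theorem 4.1 there) describes the limit of the optimal signed design and of its variance. It contains no rate, and negative roots are left aside. The closest later work is Dette, Pepelyshev and Zhigljavsky (2019), where the continuous estimator is derived for several smooth processes and the AR$(2)$ limit is obtained for multi-parameter models. In the literature on unit roots, limits of the error process are studied for prescribed rates at which the roots approach $1$ [see Nabeya and Perron (1994), Phillips and Magdalinos (2007), Dou and M\"uller (2021)]. Each of these results concerns one asymptotic regime, and a given set of roots at a given $N$ does not determine a regime.

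This paper gives an approximation that needs no such choice. With every model \eqref{arma} we associate an explicit continuous time model. If $D^*$ is the covariance matrix of the best linear unbiased estimator (BLUE) in that model and $\hat\theta_N$ is the BLUE in \eqref{model}, then
\begin{equation}\label{intro}
(1-C/N)\,D^*\le\Var(\hat\theta_N)\le(1+C/N)\,D^*
\end{equation}
in the Loewner order, with a constant $C$ that does not depend on $\sigma$ or on the roots. We only require $f\in C^{p+q+1}[A,B]$. We are not aware of an earlier bound of this kind, even for AR$(2)$ errors.

Section \ref{sec2} introduces the estimators. In Section \ref{sec3} we find the continuous design for AR$(p)$ errors with arbitrary roots, together with the second term of the information matrix. Section \ref{sec4} contains the main result, Theorem \ref{main}. It establishes \eqref{intro}, shows that the discrete and continuous estimators are close to each other, and gives the sharp dependence on $p$ for the classical regression functions. Examples follow in Section \ref{sec5}. The basic tools are classical: the bilinear (Cayley) transform, exponential B-splines [see Unser and Blu (2005)] and an elementary inequality for exponential sums in the spirit of Tur\'an (1984).

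\section{Estimators in discrete and continuous time}\label{sec2}

Let $\Sigma$ be the covariance matrix of $\epsilon_1,\dots,\epsilon_N$. We identify a function $h$ with the vector $(h(t_j))_{j=1}^N$ and write $\langle h,\tilde h\rangle_N=h^T\Sigma^{-1}\tilde h$. Inner products of vector functions are taken entrywise. The BLUE is
\[
\hat\theta_N=M_N^{-1}\langle f,y\rangle_N=M_N^{-1}\sum_{j=1}^N\mathbf w_jy_j,\qquad
M_N=\langle f,f^T\rangle_N=\Var(\hat\theta_N)^{-1}.
\]
If $m=1$ and $f(t_j)\ne0$, the signed least squares estimator (SLSE) with design weights $w_j$ is $\sum w_jf(t_j)y_j/\sum w_jf^2(t_j)$. The weights $w_j^*=\mathbf w_j/f(t_j)$ are optimal and turn it into the BLUE [Lemma 2.1 in Dette et al.\ (2016)]. Thus statements on $\mathbf w_j$ and $M_N$ are statements on the optimal signed design and its variance.

The error vector is the image of the white noise $(z_j)$ under the filter $\psi(\La)\phi(\La)^{-1}$, and $\phi(\La)$ is invertible on $\ell^2(\mathbb Z)$. Hence
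\begin{equation}\label{disc}
\|h\|_N^2=\min\Big\{\Delta\sum_{j\in\mathbb Z}(\phi(\La)X)_j^2:\ X\in\ell^2(\mathbb Z),\ (\psi(\La)X)_j=h(t_j),\ 1\le j\le N\Big\}.
\end{equation}

Now let $\partial=d/dt$, and let $\alpha,\beta\neq0$ be real polynomials with zeros in the open and the closed left half-plane, respectively. The \emph{continuous model} $(\alpha,\beta)$ is $y(t)=\theta^Tf(t)+\varepsilon(t)$, where $\alpha(\partial)\varepsilon=\beta(\partial)\dot W$ and $\dot W$ is standard white noise. If $\deg\beta\ge\deg\alpha$, then $\varepsilon$ is a generalized process. For a compact interval $I$ put
\begin{equation}\label{cont}
\|h\|_I^2=\min\Big\{\int_\R(\alpha(\partial)G)^2dt:\ G\in H^{\deg\alpha}(\R),\ \beta(\partial)G=h\ \text{in the interior of }I\Big\}.
\end{equation}
The operator $\alpha(\partial):H^{\deg\alpha}(\R)\to L^2(\R)$ is bijective and has a causal inverse. By the Riesz representation theorem, \eqref{cont} equals the supremum of $(\int h\xi)^2/\Var(\int\varepsilon\xi)$ over smooth $\xi$ supported in the interior of $I$. So \eqref{cont} is the reproducing kernel norm of the errors, and the continuous BLUE is $\langle f,f^T\rangle_I^{-1}\langle f,y\rangle_I$, with covariance matrix $\langle f,f^T\rangle_I^{-1}$ [see Parzen (1961)]. The supremum involves only the even spectral density $|\beta(i\omega)/\alpha(i\omega)|^2$. The norm is therefore invariant under simultaneous translation or reflection of $h$ and $I$. It increases with $I$.

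Let $\beta=1$, $\deg\alpha=p$ and $Jh=(h,h',\dots,h^{(p-1)})^T$, and let $\Gamma=(\Gamma_{kl})_{k,l=0}^{p-1}$ be the covariance matrix of $J\varepsilon(t)$. Then
\begin{align}
\langle h,\tilde h\rangle_{[a,b]}&=Jh(a)^T\Gamma^{-1}J\tilde h(a)+\int_a^b\alpha(\partial)h\cdot\alpha(\partial)\tilde h\,dt\label{forw}\\
&=Jh(b)^T\Gamma^{-1}J\tilde h(b)+\int_a^b\alpha(-\partial)h\cdot\alpha(-\partial)\tilde h\,dt.\label{back}
\end{align}
The first formula is classical [Parzen (1961), H\'ajek (1962)]. The second follows by reflection, because $\Gamma_{kl}=0$ for odd $k+l$. Comparing the two for $h=e^{xt}$ and $\tilde h=e^{\tilde xt}$ gives Hermite's form
\begin{equation}\label{herm}
\sum_{k,l}(\Gamma^{-1})_{kl}\,x^k\tilde x^l=\frac{\alpha(x)\alpha(\tilde x)-\alpha(-x)\alpha(-\tilde x)}{x+\tilde x}.
\end{equation}
In particular $\|\Gamma^{-1}\|\le C_p|\alpha|^2$, where $|\cdot|$ is the Euclidean norm of the coefficients. For general $\beta$, \eqref{cont} is computed by minimizing the quadratic form \eqref{forw} over the solutions of $\beta(\partial)G=h$ on $I$, which is a least squares problem in $\deg\beta$ unknowns.

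\section{Autoregressive errors of arbitrary order}\label{sec3}

Let $q=0$ and $p\ge1$. The polynomial
\begin{equation}\label{gamma}
\gamma(x)=\sigma^{-1}\prod_{k=1}^p\Big(\frac{(1+\rho_k)\Delta}{2}\,x+1-\rho_k\Big)=\sum_{k=0}^p\gamma_kx^k
\end{equation}
has degree $p$, and its zeros lie in the open left half-plane whatever the roots are. In this section we use the continuous model $(\gamma,1)$. The constants in $O$-terms depend only on $p$, $[A,B]$ and the functions to which the inner products are applied.

\subsection{The information matrix}

Define
\[
\delta h(t)=\frac{h(t+\Delta/2)-h(t-\Delta/2)}{\Delta},\qquad \mu h(t)=\frac{h(t+\Delta/2)+h(t-\Delta/2)}{2}.
\]
The operator $\frac12(1+\rho)\Delta\delta+(1-\rho)\mu$ sends $h$ to $h(\cdot+\Delta/2)-\rho h(\cdot-\Delta/2)$. Hence $\gamma_\Delta=\sum_k\gamma_k\delta^k\mu^{p-k}$ satisfies $\gamma_\Delta\epsilon(t_j-p\Delta/2)=z_j$. Put
\[
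J_\Delta h=(\delta^k\mu^{p-1-k}h)_{k=0}^{p-1},\qquad A'=A+\frac{p-1}2\Delta,\qquad B'=B-\frac{p-1}2\Delta .
\]
The vector $J_\Delta\epsilon(A')$ is a linear function of $\epsilon_1,\dots,\epsilon_p$. With $c=\cos(\Delta\omega/2)$ and $s=(2/\Delta)\tan(\Delta\omega/2)$, the symbols of $\mu$ and $\delta$ are $c$ and $isc$, and $ds=c^{-2}d\omega$. The covariances of $J_\Delta\epsilon(A')$ are thus
\begin{equation}\label{cay}
\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\frac{(is)^k(-is)^lc^{2p-2}}{c^{2p}|\gamma(is)|^2}\,d\omega
=\frac1{2\pi}\int_\R\frac{(is)^k(-is)^l}{|\gamma(is)|^2}\,ds=\Gamma_{kl},
\end{equation}
exactly as in continuous time. The variables $z_{p+1},\dots,z_N$ are uncorrelated with this vector, and together with it they determine $\epsilon_1,\dots,\epsilon_N$. For $N>p$ we obtain the identity
\begin{equation}\label{exact}
\langle h,\tilde h\rangle_N=J_\Delta h(A')^T\Gamma^{-1}J_\Delta\tilde h(A')+\Delta\sum_{j=p+1}^N(\gamma_\Delta h\cdot\gamma_\Delta\tilde h)(t_j-p\Delta/2).
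\end{equation}

The points $t_j-p\Delta/2$ are the midpoints of the $N-p$ equal cells of $[A',B']$. Each $\delta^k\mu^lh$ is an average of $h^{(k)}$ with respect to a symmetric probability measure on $[-(k+l)\Delta/2,(k+l)\Delta/2]$. So for $h\in C^{p+2}$ we have $J_\Delta h=Jh+O(\Delta^2)$ and $\gamma_\Delta h=\gamma(\partial)h+O(\Delta^2|\gamma|)$. The midpoint rule, \eqref{forw} and \eqref{herm} give
\begin{equation}\label{mid}
\langle h,\tilde h\rangle_N=\langle h,\tilde h\rangle_{[A',B']}+O(\Delta^2|\gamma|^2).
\end{equation}
Finally, by \eqref{forw} and \eqref{back},
\begin{equation}\label{ends}
\langle h,\tilde h\rangle_{[A,B]}-\langle h,\tilde h\rangle_{[A',B']}
=\int_A^{A'}\gamma(-\partial)h\cdot\gamma(-\partial)\tilde h\,dt+\int_{B'}^B\gamma(\partial)h\cdot\gamma(\partial)\tilde h\,dt .
\end{equation}

\subsection{The optimal weights}

Let $f\in C^{2p+1}$. Integration by parts in \eqref{forw} shows that
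\begin{equation}\label{design}
\langle f,h\rangle_{[A,B]}=\int_A^B\zeta h\,dt+\sum_{k=0}^{p-1}\big(c_{A,k}h^{(k)}(A)+c_{B,k}h^{(k)}(B)\big)
\end{equation}
and identifies $\zeta$ and $c_{B,k}$. The same calculation in \eqref{back} identifies $c_{A,k}$. The result is
\begin{equation}\label{coef}
\begin{gathered}
\zeta=\gamma(-\partial)\gamma(\partial)f,\qquad
c_{B,k}=\sum_{l=k+1}^p\gamma_l(-\partial)^{l-1-k}\gamma(\partial)f(B),\\
c_{A,k}=(-1)^k\sum_{l=k+1}^p\gamma_l\,\partial^{\,l-1-k}\gamma(-\partial)f(A).
\end{gathered}
\end{equation}
In discrete time, $J_\Delta y(A')$ and $J_\Delta y(B')$ are invertible linear transforms of the first and the last $p$ observations. For $N>2p$ we can therefore write, in a unique way,
\begin{equation}\label{ddesign}
\sum_{j=1}^N\mathbf w_jy_j=\Delta\sum_{j=p+1}^{N-p}\zeta^N_jy_j+\sum_{k=0}^{p-1}\big(c^N_{A,k}\,\delta^k\mu^{p-1-k}y(A')+c^N_{B,k}\,\delta^k\mu^{p-1-k}y(B')\big).
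\end{equation}
Insert $f$ and the indicator of $t_j$ in \eqref{exact}. This gives $\zeta_j^N=\gamma_\Delta^*\gamma_\Delta f(t_j)$, where $\gamma_\Delta^*$ is $\gamma_\Delta$ with $\delta$ replaced by $-\delta$. Hence $\zeta^N_j=\zeta(t_j)+O(\Delta|\gamma|^2)$.

Next fix smooth functions $h_0,\dots,h_{p-1}$ that vanish near $B$ and satisfy $h_k(t)=(t-A)^k/k!$ near $A$. By \eqref{mid} and \eqref{ends}, the value of \eqref{ddesign} at $y=h_k$ differs from the value of \eqref{design} at $h=h_k$ by $O(\Delta|\gamma|^2)$. The sum over $j$ differs from the integral by the same order, and the matrix with columns $J_\Delta h_k(A')$ is the identity up to $O(\Delta)$. It follows that $c_{A,k}^N=c_{A,k}+O(\Delta|\gamma|^2)$. The point $B$ is treated in the same way. These calculations establish the following statement.

\begin{proposition}\label{ar}
Let $q=0$ and $p\ge1$, and let $M_\gamma=\langle f,f^T\rangle_{[A,B]}$ be the information matrix in the continuous model $(\gamma,1)$. The following holds as $N\to\infty$, uniformly in $\sigma>0$ and $|\rho_k|<1$.

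(a) If $f\in C^{p+2}[A,B]$, then, with $v_A=\gamma(-\partial)f(A)$ and $v_B=\gamma(\partial)f(B)$,
\[
M_N=M_\gamma-\frac{p-1}{2}\,\Delta\,(v_Av_A^T+v_Bv_B^T)+O(\Delta^2|\gamma|^2).
\]

(b) If $f\in C^{2p+1}[A,B]$, then the coefficients $\zeta_j^N,c^N_{A,k},c^N_{B,k}$ of the optimal discrete design \eqref{ddesign} differ from the coefficients $\zeta(t_j),c_{A,k},c_{B,k}$ in \eqref{coef} by $O(\Delta|\gamma|^2)$.
\end{proposition}

\begin{remark}\label{rem2}{\rm
Let $\rho_k=e^{-\lambda_k\Delta}$ with fixed $\lambda_k$, and let $\Var(\epsilon_j)=1$. The zeros of $\gamma$ are $-\lambda_k+O(\Delta^2)$. The substitution used in \eqref{cay} gives
\[
\Var(\epsilon_j)=\frac1{2\pi}\int_\R\frac{(1+\Delta^2s^2/4)^{p-1}}{|\gamma(is)|^2}\,ds=\Gamma_{00}(1+O(\Delta^2)).
\]
So in Proposition \ref{ar} we may replace $\gamma$ by the polynomial of the continuous process with zeros $-\lambda_k$ and unit variance. For $p=2$ this is $(x+\lambda_1)(x+\lambda_2)/\sqrt{s_3}$, where $s_3=2\lambda_1\lambda_2(\lambda_1+\lambda_2)$. For $m=1$ the boundary weights of Dette et al.\ (2016) are then recovered as
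\[
P_A=\frac{c_{A,0}}{f(A)},\qquad P_B=\frac{c_{B,0}}{f(B)},\qquad Q_A=-\frac{c_{A,1}}{f(A)},\qquad Q_B=\frac{c_{B,1}}{f(B)} .
\]
The design density is $\zeta/f$, where
\[
s_3\zeta=f^{(4)}-(\lambda_1^2+\lambda_2^2)f''+\lambda_1^2\lambda_2^2f .
\]
The term $f^{(4)}$ is missing from Theorem 4.1 in the arXiv version of that paper; it is present in Dette et al.\ (2019). If $D_\infty$ denotes the limiting variance, part (a) becomes
\begin{equation}\label{two}
\Var(\hat\theta_N)^{-1}=D_\infty^{-1}-\tfrac12s_3\Delta\big(Q_A^2f^2(A)+Q_B^2f^2(B)\big)+O(\Delta^2).
\end{equation}}
\end{remark}

\section{Autoregressive moving average errors}\label{sec4}

The errors in Proposition \ref{ar} are measured against $|\gamma|^2$. The information can be much smaller than $|\gamma|^2$, for instance when $f$ is trigonometric and a root approaches the corresponding point of the unit circle. Moreover, with a moving average part $\Sigma^{-1}$ is no longer a band matrix. To get a relative bound in all cases, we compare the minimization problems \eqref{disc} and \eqref{cont} directly.

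\subsection{The continuous model}

Call a root $\rho$ \emph{near} if $|1-\rho|\le1/2$, and \emph{remote} otherwise. A near root has the form $\rho=e^{-\lambda\Delta}$ with $\mathrm{Re}\,\lambda\ge0$ and $|\lambda|\Delta\le\log2$. With $c_\lambda=\int_0^\Delta e^{-\lambda\tau}d\tau$ define
\begin{equation}\label{ab}
\ell_\rho(x)=\begin{cases}c_\lambda(x+\lambda),&\rho\text{ near},\\ 1-\rho,&\rho\text{ remote},\end{cases}
\qquad\alpha=\sigma^{-1}\prod_{k=1}^p\ell_{\rho_k},\qquad\beta=\prod_{k=1}^q\ell_{r_k}.
\end{equation}
Both polynomials are real. From now on $\|\cdot\|_I$ refers to the continuous model $(\alpha,\beta)$, and $\|\cdot\|=\|\cdot\|_{[A,B]}$.

Let $f\in C^{p+q+1}[A,B]$, and let $\cV$ be the span of its components. An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. Let $\cV_0$ consist of the exponential polynomials in $\cV$, and let $\cU$ be a complement of $\cV_0$ in $\cV$. Choose a real polynomial $\chi(x)=\prod_{l=1}^d(x-s_l)$ such that $\chi(\partial)$ annihilates $\cV_0$, and let $\cW$ be the space of all real solutions of $\chi(\partial)g=0$ on $\R$. We extend a basis of $\cU$ to $C^{p+q+1}$ functions supported in $[A-1,B+1]$ and fix a norm $|\cdot|$ on $\cU$. Every $h\in\cW\oplus\cU$, and in particular every $h\in\cV$, is written as
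\[
h=g+u,\qquad g\in\cW,\quad u\in\cU .
\]
We write $|h|_k$ for the $C^k$ norm on $(-\infty,B+2]$, and we assume $|s_l|\Delta\le1$ for all $l$.

Constants $C$ depend only on $f$, $[A,B]$, $p$ and $q$. The order $p$ enters them only through estimates for the component $u$. In particular, they do not depend on $p$ if $\cU=\{0\}$.

\subsection{Passing between sequences and functions}

Let $\La$ act on functions by $\La h=h(\cdot-\Delta)$. An \emph{averaging operator} is a map $h\mapsto\int h(\cdot-\tau)\nu(d\tau)$, where $\nu$ is a complex measure on $[0,\Delta]$ with mass $1$ and total variation at most $4$. For a remote root, $(1-\rho\La)/(1-\rho)$ is an averaging operator. For $|\lambda|\Delta\le1$, so is the operator $E_\lambda$ with $\nu(d\tau)=c_\lambda^{-1}e^{-\lambda\tau}d\tau$, because $|c_\lambda|\ge\cos(1)\int_0^\Delta|e^{-\lambda\tau}|d\tau$. Since $1-e^{-\lambda\Delta}\La=c_\lambda(\partial+\lambda)E_\lambda$, we have
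\begin{equation}\label{fact}
\phi(\La)=\alpha(\partial)\Phi,\qquad\psi(\La)=\beta(\partial)\Psi,
\end{equation}
where $\Phi$ and $\Psi$ are real operators, the products of $p$ and $q$ averaging operators. Put
\[
K=96(p+q+d)+3,\qquad Z=E_0^K\prod_{l=1}^dE_{-s_l},\qquad n=K+p+q+d+1 .
\]
The kernels of $\Phi Z$ and $\Psi Z$ are supported in $[0,(n-1)\Delta]$.

The transform $\hat\nu$ of an averaging operator satisfies
\[
|\hat\nu(\omega)\hat\nu(-\omega)|=\Big|\iint\cos(\omega(\tau-\tau'))\,\nu(d\tau)\nu(d\tau')\Big|\le1+8\Delta^2\omega^2\le(1+\Delta^2\omega^2/12)^{96}.
\]
The squared modulus of the symbol of a real product of averaging operators is the product of these quantities. By the elementary inequality $\sin^{-2}x\ge x^{-2}+1/3$, the squared modulus of the symbol of $E_0$ is at most $(1+\Delta^2\omega^2/12)^{-1}$. The choice of $K$ therefore gives
\begin{equation}\label{contr}
\Phi Z=E_0R_1,\qquad\Psi Z=E_0R_2,
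\end{equation}
where $R_1$ and $R_2$ are convolution operators of norm at most $1$ on $L^2(\R)$.

Extend the grid $t_j$ to all $j\in\mathbb Z$. For a sequence $X$ let $X^\circ$ be the measure with mass $\Delta X_j$ at $t_j$, and for a function $h$ let $h^\circ$ be this measure for the sequence $h(t_j)$. Note that $E_0X^\circ$ is the step function with values $X_j$, and that $E_0v(t_j)$ is the mean of $v$ over $[t_{j-1},t_j]$. Define
\[
\cP h=\Psi Zh,\qquad\cS h=\Phi Zh^\circ,\qquad I^+=[A-n\Delta,B+n\Delta],\qquad I^-=[A+n\Delta,B].
\]
On $I^-$ the spline $\cS h$ depends only on $h(t_1),\dots,h(t_N)$.

Suppose that $G$ is admissible in \eqref{cont} for $h$ and $I^+$, and put $X_j=ZG(t_j)$. Then $X\in\ell^2(\mathbb Z)$, and by \eqref{fact},
\[
(\phi(\La)X)_j=\Phi Z\alpha(\partial)G(t_j),\qquad(\psi(\La)X)_j=\Psi Z\beta(\partial)G(t_j).
\]
The second expression equals $\cP h(t_j)$ for $1\le j\le N$. By \eqref{contr} and Jensen's inequality, $\Delta\sum_j(\phi(\La)X)_j^2\le\int(\alpha(\partial)G)^2dt$. Hence $\|\cP h\|_N\le\|h\|_{I^+}$.

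Conversely, suppose that $X$ is admissible in \eqref{disc} for $h$, and put $G=\Phi\Psi ZX^\circ$. Then
\[
\alpha(\partial)G=\Psi Z(\phi(\La)X)^\circ,\qquad\beta(\partial)G=\Phi Z(\psi(\La)X)^\circ .
\]
The second function equals $\cS h$ on $I^-$. By \eqref{contr}, the squared $L^2$ norm of the first is at most $\Delta\sum_j(\phi(\La)X)_j^2$. Hence $\|\cS h\|_{I^-}\le\|h\|_N$.

It remains to see how $\cP$ and $\cS$ act on regression functions. For $g\in\cW$, Poisson's formula gives $g^\circ=\sum_{k\in\mathbb Z}g(t)e^{2\pi ik(t-A)/\Delta}$ in the sense of distributions. For $k\ne0$ the operator $E_{-s}$ annihilates $e^{(s+2\pi ik/\Delta)t}$, so it lowers the degree of any polynomial multiplying this exponential. Thus $Z$ annihilates all terms with $k\ne0$, and $Zg^\circ=Zg$.

For $u\in\cU$ and $k\le p+q$ we have $\partial^kE_0^Ku^\circ=E_0^{K-k}(\nabla^ku)^\circ$, where $\nabla=(1-\La)/\Delta=\partial E_0$. The step function $E_0(\nabla^ku)^\circ$ is uniformly within $C\Delta|u|$ of $u^{(k)}$. An averaging operator has norm at most $4$ for the supremum norm, and it changes $u^{(k)}$ by at most $C\Delta|u|$. We have arrived at the following result.

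\begin{proposition}\label{transfer}
For all $h\in\cW\oplus\cU$ and $X\in\R^N$,
\[
\|\cP h\|_N\le\|h\|_{I^+},\qquad\|\cS X\|_{I^-}\le\|X\|_N .
\]
Moreover, $\cS g=\Phi Zg$ for $g\in\cW$, and $|\cP u-u|_{p+q}+|\cS u-u|_{p+q}\le C\Delta|u|$ for $u\in\cU$.
\end{proposition}

\subsection{Estimates that are uniform in the roots}

Put $\kappa=|\alpha|/|\beta|$. For a near root, $|c_\lambda|$ is of exact order $\Delta$ and $|c_\lambda\lambda|=|1-\rho|$. Thus $|\ell_\rho|$ is of exact order $\Delta+|1-\rho|$ for every root. The norm of a product of polynomials of bounded degree is comparable to the product of their norms. Therefore $\kappa$ lies between two constant multiples of
\[
\sigma^{-1}\prod_{k=1}^p(\Delta+|1-\rho_k|)\Big/\prod_{k=1}^q(\Delta+|1-r_k|).
\]

\medskip\noindent\emph{Upper bounds.} Let $h$ vanish on $(-\infty,A-1]$. If $\mathrm{Re}\,\lambda\ge0$, the function $G(t)=\int_0^\infty e^{-\lambda\tau}h(t-\tau)d\tau$ solves $(\partial+\lambda)G=h$ and satisfies $|G|_k\le C|h|_k$. From $\lambda G=h-G'$ we also get $|\lambda||G|_k\le C|h|_{k+1}$. Similarly, if $|r|\le1$, the function $G=\sum_{j\ge0}r^j\La^jh$ solves $(1-r\La)G=h$ and satisfies $\Delta|G|_k\le C|h|_k$. From $(1-r)G=h-r(G-\La G)$ we get $|1-r||G|_k\le C|h|_{k+1}$.

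So each of the equations $\ell_r(\partial)G=h$ and $(1-r\La)G=h$ has a solution that vanishes on $(-\infty,A-1]$ and satisfies
\[
|G|_k\le C(\Delta+|1-r|)^{-1}|h|_{k+1}.
\]
In the other direction, $\ell_\rho(\partial)$ and $1-\rho\La$ map $C^{k+1}$ to $C^k$ with norm at most $C(\Delta+|1-\rho|)$. Solving factor by factor, we find $G_h$ with
\begin{equation}\label{part}
\beta(\partial)G_h=h,\qquad|\alpha(\partial)G_h|_0\le C\kappa|h|_{p+q},
\end{equation}
and an analogous solution for $\psi(\La)$ and $\phi(\La)$. Multiply these solutions by a fixed smooth function that equals $1$ on $(-\infty,B+1]$ and $0$ on $[B+2,\infty)$, and insert them in \eqref{cont} and \eqref{disc}. This gives
\begin{equation}\label{upper}
\|h\|_N+\|h\|_I\le C\kappa|h|_{p+q}\qquad\text{for }I\subset[A-1,B+1].
\end{equation}

\medskip\noindent\emph{A lower bound.} The elements of $\cV$ that are exponential polynomials on $[A+\tau,B-\tau]$ form a subspace, which decreases as $\tau\downarrow0$. By analyticity and continuity the intersection of these subspaces is $\cV_0$. As the dimension is finite, we can fix
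\[
0<\tau_0\le\min\Big\{1,\frac{B-A}{8(q+d+1)}\Big\}
\]
such that no nonzero $u\in\cU$ is an exponential polynomial on $I_0=[A+\tau_0,B-\tau_0]$.

Let $h=g+u$, let $G$ be the minimizer in \eqref{cont} for $I_0$, and put $v=\alpha(\partial)G$. In the interior of $I_0$,
\[
\chi(\partial)\alpha(\partial)u=\chi(\partial)\alpha(\partial)h=\chi(\partial)\beta(\partial)v .
\]
The $H^{-q-d}(I_0)$ norm of the right-hand side is at most $C|\beta|\,\|h\|_{I_0}$. The left-hand side is bilinear in $u\in\cU$ and the polynomial $\alpha$ of degree at most $p$, and it is nonzero whenever both are nonzero. By compactness of the unit spheres its norm is at least $C^{-1}|\alpha||u|$. Hence
\begin{equation}\label{lower}
\kappa|u|\le C\|h\|_{I_0}.
\end{equation}

\medskip\noindent\emph{Dependence on the interval.} Let $I=[a,b]$ have end-points within $\tau_0$ of $A$ and $B$, and let $b<b'\le B+\tau_0$. Take the minimizer $G$ for $h=g+u$ and $I$. Continue its restriction to $(a,b)$ to a solution $G_1$ of $\beta(\partial)G_1=h$ on $(a,b')$, and put $v_1=\alpha(\partial)G_1$. Let $v^*$ equal $\alpha(\partial)G$ to the left of $b$, $v_1$ on $(b,b')$, and $0$ to the right of $b'$.

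By causality, $G^*=\alpha(\partial)^{-1}v^*$ equals $G$ to the left of $b$. By uniqueness for the equation $\alpha(\partial)G^*=v_1$, it equals $G_1$ on $(a,b')$. So $G^*$ is admissible for $[a,b']$, and
\begin{equation}\label{grow}
\|h\|^2_{[a,b']}\le\|h\|_I^2+\int_b^{b'}v_1^2\,dt .
\end{equation}

With $G_u$ from \eqref{part}, put $v_2=v_1-\alpha(\partial)G_u$. Then $\beta(\partial)v_2=\alpha(\partial)g$, so $\chi(\partial)\beta(\partial)v_2=0$. Thus $v_2$ is an exponential polynomial with at most $q+d$ exponents $\eta_i$, counted with multiplicity, and $\mathrm{Re}\,\eta_i\le C$. For every $\tau>0$ it is annihilated by the product of the operators $v\mapsto v-e^{\eta_i\tau}v(\cdot-\tau)$. Expanding this product yields
\[
|v_2(t)|\le C\sum_{j=1}^{q+d}|v_2(t-j\tau)|\qquad(b\le t\le b',\ 2\tau_0\le\tau\le3\tau_0).
\]
All the points $t-j\tau$ belong to $I$. Averaging over $\tau$ gives $|v_2(t)|\le C\|v_2\|_{L^2(I)}$. Now $\|v_1\|_{L^2(I)}\le\|h\|_I$, and $|\alpha(\partial)G_u|_0\le C\|h\|_I$ by \eqref{part} and \eqref{lower}. Therefore $|v_1|\le C\|h\|_I$ on $(b,b')$, and \eqref{grow} gives
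\[
\|h\|^2_{[a,b']}\le(1+C(b'-b))\|h\|^2_I .
\]
The left end-point is treated by reflection.

\medskip\noindent\emph{Averaging operators on $\cW$.} If $g\in\cW$ and $|\tau|\le\tau_0$, translation invariance and the last bound give
\[
\|e^{\tau\partial}g\|=\|g\|_{[A+\tau,B+\tau]}\le\|g\|_{[A-\tau_0,B+\tau_0]}\le C\|g\| .
\]
The operators $e^{\tau\partial}$, $|\tau|\le\tau_0$, span a finite-dimensional, hence closed, space of operators on $\cW$. This space contains $\partial$. So $\partial$ is a fixed finite linear combination of such translations, and $\|g'\|\le C\|g\|$. Consequently $e^{-\tau\partial}-1$ has norm at most $C\Delta$ for $0\le\tau\le\Delta$. The same is then true of $E-1$, on the complexification of $\cW$, for every averaging operator $E$. We collect what has been shown.

\begin{proposition}\label{unif}
The following bounds hold for all $h=g+u\in\cW\oplus\cU$, uniformly in $\sigma$ and the roots.

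(a) $\kappa|u|+\|g\|\le C\|h\|$.

(b) If $I\subset I'$ have end-points within $\tau_0$ of $A$ and $B$, then $\|h\|_I\le\|h\|_{I'}\le(1+C|I'\setminus I|)\|h\|_I$.

(c) If $\mathcal E$ is a real product of at most $n$ averaging operators and $n\Delta\le1$, then $\|\mathcal Eg-g\|\le Cn\Delta\|g\|$.
\end{proposition}

Here the bound for $\|g\|$ in (a) comes from $\|g\|\le\|h\|+\|u\|$, \eqref{upper} and \eqref{lower}.

\subsection{General statement}

Assume that $n\Delta$ is below a sufficiently small constant, and let $h=g+u$. Propositions \ref{transfer} and \ref{unif}, together with \eqref{upper}, give
\begin{equation}\label{Sh}
\|\cS h-h\|_{I^-}\le\|\Phi Zg-g\|+C\kappa\Delta|u|\le Cn\Delta\|h\| .
\end{equation}
Hence
\[
\|h\|_N\ge\|\cS h\|_{I^-}\ge\|h\|_{I^-}-Cn\Delta\|h\|\ge(1-Cn\Delta)\|h\| .
\]
By Proposition \ref{unif}(c), $\cP$ is invertible on $\cW$, and $\|\cP^{-1}g-g\|\le Cn\Delta\|g\|$. Writing $h=\cP(\cP^{-1}g+u)+(u-\cP u)$, we obtain
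\[
\|h\|_N\le\|\cP^{-1}g+u\|_{I^+}+C\kappa\Delta|u|\le(1+Cn\Delta)\|h\| .
\]
Applied to all $h\in\cV$, these two inequalities show that
\begin{equation}\label{sand}
(1-Cn\Delta)\langle f,f^T\rangle_{[A,B]}\le M_N\le(1+Cn\Delta)\langle f,f^T\rangle_{[A,B]} .
\end{equation}

To compare the estimators themselves, we insert the spline $\cS y$ in the continuous BLUE for $I^-$ and normalize it to be unbiased:
\begin{equation}\label{plug}
\tilde\theta_N=F^{-1}\langle f,\cS y\rangle_{I^-},\qquad F=\langle f,(\cS f)^T\rangle_{I^-}.
\end{equation}
Let $M_-=\langle f,f^T\rangle_{I^-}$. By \eqref{Sh} and Proposition \ref{unif}(b), the matrix $M_-^{-1/2}FM_-^{-1/2}$ is within $Cn\Delta$ of the identity in operator norm. In particular $F$ is invertible. For $h\in\cV$, Proposition \ref{transfer} gives
\[
\Var\langle h,\cS y\rangle_{I^-}=\sup_{X\ne0}\frac{\langle h,\cS X\rangle_{I^-}^2}{\|X\|_N^2}\le\|h\|_{I^-}^2 .
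\]
Thus $\Var(\tilde\theta_N)\le F^{-1}M_-F^{-T}\le(1+Cn\Delta)M_-^{-1}$, and by Proposition \ref{unif}(b) we may replace $M_-$ by $\langle f,f^T\rangle_{[A,B]}$. The Gauss--Markov theorem gives $\Var(\tilde\theta_N-\hat\theta_N)=\Var(\tilde\theta_N)-\Var(\hat\theta_N)$.

If $\cU=\{0\}$, the order $p$ appears in these bounds only through $n=97(p+q+d)+4$. This dependence cannot be improved. Indeed, for $f=1$, $\psi=1$ and $N>p$, \eqref{exact} and \eqref{herm} give
\[
M_N=2\gamma_0\gamma_1+\gamma_0^2(N-p)\Delta=\phi(1)^2\Delta\Big(N-p+\sum_{k=1}^p\frac{1+\rho_k}{1-\rho_k}\Big).
\]
If all $\rho_k=1/3$, this equals $\phi(1)^2\Delta(N+p)$. All roots are then remote, so the continuous information is $\phi(1)^2\Delta(N-1)$. Altogether we have proved the main result.

\begin{theorem}\label{main}
Let $p,q\ge0$, and let the components of $f\in C^{p+q+1}[A,B]$ be linearly independent. There are constants $C$ and $N_0$, depending only on $f$, $[A,B]$, $p$ and $q$, with the following property. For every $N\ge N_0$ and every error sequence \eqref{arma}, the covariance matrix $D^*=\langle f,f^T\rangle_{[A,B]}^{-1}$ of the BLUE in the continuous model \eqref{ab} satisfies
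\[
(1-C/N)\,D^*\le\Var(\hat\theta_N)\le\Var(\tilde\theta_N)\le(1+C/N)\,D^*,
\]
\[
\Var(\tilde\theta_N-\hat\theta_N)\le(2C/N)\,D^* .
\]
Here $\hat\theta_N$ is the discrete BLUE (for $m=1$ and nonvanishing $f$, the SLSE with the optimal design), and $\tilde\theta_N$ is the discretized continuous estimator \eqref{plug}.

If the components of $f$ are exponential polynomials, one can take $C=N_0=C_1(p+1)$, where $C_1$ depends only on $f$, $[A,B]$ and $q$. For $f=1$, $\rho_k=1/3$, $r_k=0$ and $N>p$,
\[
\frac{D^*}{\Var(\hat\theta_N)}=1+\frac{p+1}{N-1}.
\]
Thus, in the location model with fixed $q$, the ratio $D^*/\Var(\hat\theta_N)$ tends to $1$ uniformly over all ARMA$(p,q)$ errors if and only if $p=o(N)$.
\end{theorem}

\section{Examples}\label{sec5}

\subsection{Particular configurations of the roots}

\emph{Negative and seasonal roots.} A remote root enters \eqref{ab} only as a scale factor, however close it is to the unit circle. For AR$(1)$ errors Theorem \ref{main} gives
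\[
\Var(\hat\theta_N)=(1+O(1/N))\,\frac{\sigma^2}{(1-\rho)^2}\Big(\int_A^Bff^Tdt\Big)^{-1}
\]
uniformly in $-1<\rho<1/2$, where the factor is understood as in \eqref{intro}. For AR$(2)$ errors with one near and one negative root, the continuous model has Ornstein--Uhlenbeck errors. With two negative roots it has white noise errors. This covers the cases left aside in Dette et al.\ (2016).

\medskip\noindent\emph{Nearly cancelling roots.} For ARMA$(1,1)$ errors with near roots $e^{-\lambda\Delta}$ and $e^{-\eta\Delta}$, $\eta>\lambda$, the continuous spectral density is proportional to
\[
1+\frac{\eta^2-\lambda^2}{\omega^2+\lambda^2}.
\]
This is white noise plus an Ornstein--Uhlenbeck process of variance $(\eta^2-\lambda^2)/(2\lambda)$. As $\lambda,\eta\to0$, that variance can approach any value in $[0,\infty]$, so the model has no limit at this boundary point of the parameter space. The bound \eqref{intro} holds nevertheless. It also holds in the regime of Nabeya and Perron (1994), where $\lambda$ is fixed and $\eta$ is of order $\sqrt N$.

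\medskip\noindent\emph{Unit roots of the moving average part.} Let $f=1$, $p=0$ and $r_1=\dots=r_q=1$. Then \eqref{disc} and \eqref{cont} are multiples of the squared norms of the monic discrete Chebyshev and Legendre polynomials of degree $q$ [compare Adenstedt (1974)]. The standard formulas for these norms give
\[
\frac{D^*}{\Var(\hat\theta_N)}=\prod_{j=0}^{2q}\frac{N+j}{N-1}.
\]
So the constant $C_1$ must grow at least like $q^2$. We have not determined its exact order in $q$.

\subsection{Numerical accuracy}

Dette et al.\ (2016) report the variance of the BLUE in two models with $N=101$ and AR$(2)$ errors of unit variance with a double root $e^{-\lambda\Delta}$. Table \ref{tab} compares their values with the limit $D_\infty$ and with formula \eqref{two}, in which the remainder is dropped. The second term removes more than $98\%$ of the error of the limit in both cases.

\begin{table}[h]
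\caption{\it The variance of the BLUE and two approximations, for $N=101$.}\label{tab}
\medskip\centering
\begin{tabular}{cccccc}
\hline
$f(t)$&$[A,B]$&$\lambda$&$D_\infty$&formula \eqref{two}&$\Var(\hat\theta_N)$\\
\hline
$1$&$[0,1]$&$1$&0.800000&0.801603&0.801584\\
$t^2$&$[0.1,1.1]$&$2$&0.365433&0.370642&0.370558\\
\hline
\end{tabular}
\end{table}

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Adenstedt, R.\,K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2, 1095--1107.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs for regression models with autoregressive errors structure. arXiv:1602.03794.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. \emph{Ann. Statist.} 47, 1928--1959. See also arXiv:1611.09804 and its supplement.
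\item Dou, L. and M\"uller, U.\,K. (2021). Generalized local-to-unity models. \emph{Econometrica} 89, 1825--1854.
\item Ginovyan, M.\,S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\item Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. \emph{Ann. Math. Statist.} 25, 252--272.
\item H\'ajek, J. (1962). On linear statistical problems in stochastic processes. \emph{Czechoslovak Math. J.} 12, 404--444.
\item H\'ajek, J. and Kimeldorf, G. (1974). Regression designs in autoregressive stochastic processes. \emph{Ann. Statist.} 2, 520--527.
\item Lee, J. and Lund, R. (2012). A refined efficiency rate for ordinary least squares and generalized least squares estimators for a linear trend with autoregressive errors. \emph{J. Time Series Anal.} 33, 312--324.
\item Nabeya, S. and Perron, P. (1994). Local asymptotic distribution related to the AR(1) model with dependent errors. \emph{J. Econometrics} 62, 229--264.
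\item N\"ather, W. (1985). \emph{Effective Observation of Random Fields}. Teubner, Leipzig.
\item Parzen, E. (1961). An approach to time series analysis. \emph{Ann. Math. Statist.} 32, 951--989.
\item Phillips, P.\,C.\,B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{J. Econometrics} 136, 115--130.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
\item Tur\'an, P. (1984). \emph{On a New Method of Analysis and Its Applications}. Wiley, New York.
\item Unser, M. and Blu, T. (2005). Cardinal exponential splines: Part I. \emph{IEEE Trans. Signal Process.} 53, 1425--1438.
\end{description}

\end{document}
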